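\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\pp}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Confidence sets for the matrix completion problem:\\ a proof by random rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof that the confidence set of Carpentier, Klopp and L\"offler for the Bernoulli model of matrix completion is honest and adapts to the unknown rank. The proof uses Bernstein's inequality for real random variables, a union bound and random rounding. It needs no lower bound on the sample size. We also show that a term is missing from the probability originally stated for the diameter bound, and we prove that bound with a term of the right order.
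\end{abstract}

\section{Introduction}

Matrix completion is the task of reconstructing an $m_1\times m_2$ matrix $M_0$ from a random sample of about $n$ of its entries, where $n$ may be far smaller than $m_1m_2$. A typical example is a table of ratings in which each customer has rated only a few products. The task becomes feasible when $M_0$ has low rank. An incoherent matrix can then be recovered exactly from noiseless entries \cite{CR}, and the rates of estimation from noisy entries are well understood \cite{KLT,NW,Klopp}.

These rates depend on the unknown rank, so they do not tell the statistician how accurate a given estimate is. For this one needs a confidence set which is valid for all ranks and small when the rank is small. Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} proved that such sets exist in the Bernoulli model if the variance of the noise is known, and that in general they do not exist otherwise. Carpentier, Klopp and L\"offler \cite{CKL} then gave an explicit one, whose radius is computed from the residual sum of squares.

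The center and the radius of this set come from the same data. The residuals must therefore be controlled uniformly over bounded low-rank matrices, without losing a logarithmic factor. In \cite{CKL} this takes nine lemmas. They involve nets of low-rank matrices, two peeling arguments, symmetrization and contraction, two concentration inequalities of Talagrand, and the bound of Bandeira and van Handel \cite{BvH} on the operator norm of a random matrix. Peeling and sharp operator norm bounds also underlie the logarithm-free estimation results of \cite{Klopp} and, more recently, \cite{LW}.

The purpose of this note is to give a proof which uses none of these tools. A union bound controls the residuals at clipped matrices whose factors lie on a lattice. To reach an arbitrary low-rank matrix, we round its two factors at random. The rounding is unbiased, so only its variance matters, and the variance of an entry is at most a row term plus a column term. Summing it over the observed entries only requires counting the observations in each row and column.

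Several ingredients come from earlier work. Random rounding goes back to \cite{RT}. Its combination with a weighted union bound over a lattice is due to Barron and his coauthors \cite{BHLL,CB}, in the setting of penalized likelihood. Livshyts \cite{Liv} uses random rounding to avoid operator norms in bounds for the smallest singular value. Averaging over perturbed factors appears in the PAC-Bayesian analysis of \cite{MA}, with a logarithmic loss. Lattices and a separate treatment of over-sampled rows and columns appear in \cite{KMO}. We have not seen these ideas combined as in Lemma \ref{lem_main} below. The deduction of the theorem from that lemma follows \cite{CKL}.

The statement of \cite[Theorem 1]{CKL} needs a correction. Its diameter bound is asserted with a probability which ignores the upward fluctuations of the sum of the squared errors. We prove the coverage statement in full, and the diameter statement with the asserted probability when $n\lesssim (m_1+m_2)\rank(M_0)^2$. Outside this range the asserted probability is false in general (Proposition \ref{prop_sharp}). There we prove the same diameter bound with one more term in the probability, which can be made as small as desired.

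\subsection{Notation, assumptions and a basic inequality}

Let $1\le n\le m_1m_2$ be an integer and put $p=n/(m_1m_2)$, $m=\min(m_1,m_2)$ and $d=m_1+m_2$. Note that $d\ge2$ and $n\le d^2/4$. In the \emph{Bernoulli model} the data are the pairs $(Y_{ij},B_{ij})$, where
\begin{equation*}
Y_{ij}=B_{ij}\big((M_0)_{ij}+\varepsilon_{ij}\big),\qquad 1\le i\le m_1,\quad 1\le j\le m_2 .
\end{equation*}
The $B_{ij}$ are independent Bernoulli variables with mean $p$, independent of the noise.

\begin{assumption}\label{ass}
The $\varepsilon_{ij}$ are independent, with $\bE\varepsilon_{ij}=0$, $\bE\varepsilon_{ij}^2=\sigma^2$ and $|\varepsilon_{ij}|\le U$ for known $\sigma$ and $U$.
\end{assumption}

We write $\|A\|_2$ for the Frobenius norm of $A$, $\|A\|_*$ for the sum of its singular values, and $\|A\|_\infty=\max_{ij}|A_{ij}|$. For a set of matrices, $\|\cdot\|_2$ is the Frobenius diameter, which is $0$ for the empty set. Also $[m]=\{1,\dots,m\}$, $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x_+=x\vee0$. For $k\in[m]$, $\ba>0$ and a fixed constant $C_0>0$, let
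\begin{equation*}
\cA(k,\ba)=\{A\in\bR^{m_1\times m_2}:\ \rank(A)\le k,\ \|A\|_\infty\le\ba\},\qquad r_k=C_0\frac{(\sigma+\ba)^2dk}{n}.
\end{equation*}
Throughout, $\|M_0\|_\infty\le\ba$ and $k_0=\rank(M_0)\vee1$.

\begin{definition}
A set $C_n$ computed from the data is honest at level $\alpha$ if $\pp(M_0\in C_n)\ge1-\alpha$ for all $M_0\in\cA(m,\ba)$. It adapts to $\cA(k,\ba)$ at level $\alpha'$ if $\pp(\|C_n\|_2^2>C\,m_1m_2\,r_k)\le\alpha'$ for all $M_0\in\cA(k,\ba)$, with $C$ independent of $n,m_1,m_2,k$.
\end{definition}

The only result quoted in the proof of the theorem is Bernstein's inequality \cite[Theorem 2.10]{BLM}. If $X_1,\dots,X_N$ are independent, $|X_i|\le L$ and $\sum_i\bE X_i^2\le v$, then for $x>0$ and for either sign
\begin{equation}\label{bernstein}
\pp\Big(\pm\sum_i(X_i-\bE X_i)>\sqrt{2vx}+\frac{Lx}{3}\Big)\le e^{-x}.
\end{equation}

\section{A non-asymptotic analysis of the confidence set}

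We first recall the construction of \cite{CKL}. It starts from an estimator $\widehat M$ with $\|\widehat M\|_\infty\le\ba$ and
\begin{equation}\label{risk}
\pp\big(\|\widehat M-M_0\|_2^2\le m_1m_2\,r_{k_0}\big)\ge1-\beta .
\end{equation}
The example given there is the estimator of \cite{Klopp}, with $\beta=8/d$. Let $\widehat M_k$ be a point of the compact set $\cA(k,\ba)$ nearest to $\widehat M$ in Frobenius norm, and put
\begin{equation}\label{kstar}
k^*=\min\big\{k\in[m]:\ \|\widehat M-\widehat M_k\|_2^2\le m_1m_2\,r_k\big\},\qquad \widetilde M=\widehat M_{k^*}.
\end{equation}
The minimum exists because $\widehat M_m=\widehat M$. (The factor $m_1m_2$ in \eqref{kstar} is not printed in \cite{CKL}, but the proof given there needs it to obtain $k^*\le k_0$.) For $\alpha\in(0,1)$ and numerical constants $z$ and $C^*\ge2$, set
\begin{gather*}
\hat r_n=\frac1n\sum_{ij}(Y_{ij}-B_{ij}\widetilde M_{ij})^2-\sigma^2,\qquad
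\xi_{\alpha,U}=2U^2\sqrt{\log(1/\alpha)}+\frac{4U^2\log(1/\alpha)}{3\sqrt n},\\
\bar z=\frac p{256}\|M-\widetilde M\|_2^2+z(UC^*)^2dk^* .
\end{gather*}
The confidence set is
\begin{equation}\label{set}
C_n=\Big\{M\in\bR^{m_1\times m_2}:\ \frac{\|M-\widetilde M\|_2^2}{m_1m_2}\le128\Big(\hat r_n+\frac{\ba^2zdk^*+\bar z}{n}+\frac{\xi_{\alpha,U}}{\sqrt n}\Big)\Big\}.
\end{equation}
The proof in \cite{CKL} requires $z\ge6240$, $d>16$ and $n\ge m\log d$. We only need $z\ge2000$.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, let $\|M_0\|_\infty\le\ba$, and let $C_n$ be the set \eqref{set} with $z\ge2000$. Then
\begin{equation}\label{coverage}
\pp(M_0\in C_n)\ge1-\alpha-e^{-d}.
\end{equation}
If $\widehat M$ satisfies \eqref{risk}, then for every $t\ge1$, with probability at least $1-\beta-2e^{-d}-\exp(-td^2k_0^2/n)$,
\begin{equation}\label{diameter}
\frac{\|C_n\|_2^2}{m_1m_2}\le C\,\frac{(\sigma+\ba)^2dk_0}{n}.
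\end{equation}
The constant $C$ depends only on $\alpha$, $t$, $U/(\sigma+\ba)$ and the constants $z,C^*,C_0$.
\end{theorem}

When $n\le tdk_0^2$ and $d\ge3$, the probability of \eqref{diameter} is at least $1-\beta-e^{-d/2}$. This is the form $1-\beta-e^{-cd}$ asserted in \cite{CKL}. For every $n$ we have $\exp(-td^2k_0^2/n)\le e^{-4t}$, which gives the following.

\begin{corollary}
Let $\gamma>0$. Under the conditions of Theorem \ref{thm}, with \eqref{risk} holding for all $M_0\in\cA(m,\ba)$, the set $C_n$ is honest at level $\alpha+e^{-d}$ and adapts to every $\cA(k,\ba)$, $k\in[m]$, at level $\beta+2e^{-d}+\gamma$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $K=z(\ba^2+(UC^*)^2)$ and $\rho=n\hat r_n+Kdk^*+\sqrt n\,\xi_{\alpha,U}$. Multiplying the inequality in \eqref{set} by $n$ and collecting the terms in $M$ shows that $C_n$ is a ball:
\begin{equation}\label{ball}
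C_n=\{M:\ p\|M-\widetilde M\|_2^2\le256\rho\},\qquad \frac{\|C_n\|_2^2}{m_1m_2}=\frac{1024\,\rho_+}{n}.
\end{equation}
Define
\begin{equation}\label{defQ}
Q(\Delta)=\sum_{ij}B_{ij}\big((\Delta_{ij}-\varepsilon_{ij})^2-\varepsilon_{ij}^2\big),\qquad V=\sum_{ij}B_{ij}\varepsilon_{ij}^2-n\sigma^2,
\end{equation}
so that $n\hat r_n=Q(\widetilde M-M_0)+V$. We have $\widetilde M\in\cA(k^*,\ba)$ and $K\ge500(2\ba\vee U)^2$. Lemma \ref{lem_main} in the appendix therefore gives, with probability at least $1-e^{-d}$,
\begin{equation}\label{sandwich}
\frac p2\|\widetilde M-M_0\|_2^2\ \le\ \rho-V-\sqrt n\,\xi_{\alpha,U}\ \le\ \frac{3p}2\|\widetilde M-M_0\|_2^2+2Kdk^* .
\end{equation}
Also, by \eqref{bernstein} with $L=U^2$ and $v=nU^4$,
\begin{equation}\label{Vtail}
\pp\big(\pm V>U^2(\sqrt{2nx}+x/3)\big)\le e^{-x}.
\end{equation}

Taking $x=\log(1/\alpha)$ shows that $V+\sqrt n\,\xi_{\alpha,U}\ge0$ with probability at least $1-\alpha$. The left inequality in \eqref{sandwich} then gives $p\|\widetilde M-M_0\|_2^2\le2\rho$, so $M_0\in C_n$. This proves \eqref{coverage}.

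On the event in \eqref{risk} we have $\|\widehat M-\widehat M_{k_0}\|_2^2\le\|\widehat M-M_0\|_2^2\le m_1m_2r_{k_0}$. Hence $k^*\le k_0$, and the triangle inequality gives $p\|\widetilde M-M_0\|_2^2\le4nr_{k_0}$. Taking $x=d\wedge(td^2k_0^2/n)$ in \eqref{Vtail} shows that $V\le2\sqrt t\,U^2dk_0$ outside an event of probability at most $e^{-d}+\exp(-td^2k_0^2/n)$. As $2\sqrt n\le d$, the right inequality in \eqref{sandwich} now yields
\begin{equation*}
\rho\le\Big(6C_0(\sigma+\ba)^2+2K+U^2\big(2\sqrt t+\sqrt{\log(1/\alpha)}+\log(1/\alpha)\big)\Big)dk_0 .
\end{equation*}
Together with \eqref{ball}, this proves \eqref{diameter}.
\end{proof}

The next result is not needed for Theorem \ref{thm}. It shows that the term $\exp(-td^2k_0^2/n)$ cannot be removed and that its exponent has the right order. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop_sharp}
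Let the $\varepsilon_{ij}$ be independent uniform signs, $\ba=\sigma=U=1$, $p\le1/4$ and $z\ge2000$. For every estimator $\widehat M$ with $\|\widehat M\|_\infty\le1$ and every positive integer $C\le n/(dk_0)$,
\begin{equation}\label{lower}
\pp\Big(\frac{\|C_n\|_2^2}{m_1m_2}>C\frac{dk_0}{n}\Big)\ge1-\Phi\Big(\frac{2Cdk_0}{\sqrt n}\Big)-e^{-d}.
\end{equation}
Moreover, some such estimator satisfies \eqref{risk} with $C_0=1000$ and $\beta=e^{-d}$.
\end{proposition}

\begin{proof}
By \eqref{sandwich}, $\rho\ge V$ with probability at least $1-e^{-d}$, and here $V=\sum_{ij}B_{ij}-n$. Slud's inequality \cite{Slud} states that a binomial variable $X$ with parameters $N$ and $p\le1/4$ satisfies
\[
\pp(X\ge j)\ge1-\Phi\Big(\frac{j-Np}{\sqrt{Np(1-p)}}\Big)\qquad\text{for all integers } j\in[Np,N].
\]
Taking $N=m_1m_2$ and $j=n+Cdk_0$, and using \eqref{ball}, we get \eqref{lower}.

For the last claim, let $(\widehat M,\hat k)$ minimize $\sum_{ij}(Y_{ij}-B_{ij}A_{ij})^2+2000dk$ over $k\in[m]$ and $A\in\cA(k,1)$. On the event of Lemma \ref{lem_main}, comparison with $(M_0,k_0)$ gives
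\[
\frac p2\|\widehat M-M_0\|_2^2\le Q(\widehat M-M_0)+2000d\hat k\le2000dk_0 .\qedhere
\]
\end{proof}

If $C$ is fixed and $n/(dk_0^2)\to\infty$, the right side of \eqref{lower} is $e^{-o(d)}$. So no constants $C,c$ make \eqref{diameter} hold with probability $1-\beta-e^{-cd}$ in this range. For $m_1=m_2\to\infty$, $p=1/4$ and $k_0=1$, the right side even tends to $1-\Phi(8C)>0$, so the assertion also fails with $\beta=8/d$.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem_main}
Let Assumption \ref{ass} hold, let $\|M_0\|_\infty\le\ba$, and let $Q$ be given by \eqref{defQ}. With probability at least $1-e^{-d}$, for all $k\in[m]$ and all $A\in\cA(k,\ba)$,
\begin{equation*}
\big|Q(A-M_0)-p\|A-M_0\|_2^2\big|\le\frac p2\|A-M_0\|_2^2+500\,(2\ba\vee U)^2dk .
\end{equation*}
\end{lemma}

Let $\tau(x)=(-2)\vee(x\wedge2)$. We apply $\tau$ to matrices entry by entry. The proof of Lemma \ref{lem_main} uses the following fact about a single entry.

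\begin{lemma}\label{lem_clip}
Let $x,y\in[-1,1]$ and let $\zeta$ be a centered random variable with finite variance. Then
\[
\big|\bE(\tau(x+\zeta)-y)^2-(x-y)^2\big|\le(2\,\bE\zeta^2)\wedge9 .
\]
\end{lemma}

\begin{proof}
Both squares lie in $[0,9]$, which gives the second bound. For the first, put $\eta=\tau(x+\zeta)-x$. Then $|\eta|\le|\zeta|$ and $|\eta-\zeta|\le(|\zeta|-1)_+\le\zeta^2/4$. As $\bE\zeta=0$, the difference to be bounded equals $\bE\eta^2+2(x-y)\bE(\eta-\zeta)$. Each of these two terms is at most $\bE\zeta^2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_main}]
Dividing all matrices and the noise by $2\ba\vee U$, we may assume that $2\ba\vee U=1$. Put $h=(pd)^{-1/2}$. For each $k\in[m]$ fix a point $A_k$ of $\cA(k,\ba)$ nearest to $M_0$ in Frobenius norm. These matrices are not random.

\medskip\noindent\emph{Step 1: a union bound over integer factors.}
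For $k\in[m]$, $P\in\bZ^{m_1\times2k}$ and $R\in\bZ^{m_2\times2k}$, let
\[
\Theta=\Theta(k,P,R)=\tau(A_k-M_0+hPR^T).
\]
The summands $B_{ij}(\Theta_{ij}^2-2\varepsilon_{ij}\Theta_{ij})$ of $Q(\Theta)$ are independent and at most $8$ in absolute value. They have means $p\Theta_{ij}^2$ and second moments $p\Theta_{ij}^2(\Theta_{ij}^2+4\sigma^2)\le8p\Theta_{ij}^2$. By \eqref{bernstein}, with probability at least $1-2e^{-x}$,
\[
\big|Q(\Theta)-p\|\Theta\|_2^2\big|\le4\sqrt{px}\,\|\Theta\|_2+\frac{8x}3\le\frac p4\|\Theta\|_2^2+20x .
\]
Take $x=(\|P\|_2^2+\|R\|_2^2)/20+7dk$. The pair $(P,R)$ has $2dk$ entries, and $\sum_{s\in\bZ}e^{-s^2/20}\le1+\sqrt{20\pi}<e^{5/2}$. The failure probabilities therefore add up to at most $2\sum_{k\ge1}e^{5dk-7dk}\le3e^{-2d}$. Outside an event of this probability, for all $(k,P,R)$,
\begin{equation}\label{lattice}
\big|Q(\Theta)-p\|\Theta\|_2^2\big|\le\frac p4\|\Theta\|_2^2+\|P\|_2^2+\|R\|_2^2+140dk .
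\end{equation}

\medskip\noindent\emph{Step 2: row and column counts.}
Let $N_i=\sum_jB_{ij}$ and $N_j'=\sum_iB_{ij}$. Since $\bE e^{N_i}\le e^{(e-1)pm_2}\le e^{2pd}$, we have $\bE e^{(N_i-2pd)_+}\le2$. The rows are independent, so by Markov's inequality $\sum_i(N_i-2pd)_+$ exceeds $3d$ with probability at most $2^{m_1}e^{-3d}\le e^{-2d}$. The same holds for the columns. Thus, outside an event of probability $2e^{-2d}$,
\begin{equation}\label{counts}
\sum_i(N_i-2pd)_++\sum_j(N'_j-2pd)_+\le6d .
\end{equation}
As $5e^{-2d}\le e^{-d}$, it remains to deduce the lemma from \eqref{lattice} and \eqref{counts}. From now on the $B_{ij}$ and $\varepsilon_{ij}$ are fixed so that both hold.

\medskip\noindent\emph{Step 3: rounding.}
Let $A\in\cA(k,\ba)$ and $\Delta=A-M_0$, so that $\|\Delta\|_\infty\le1$. The matrix $A-A_k$ has rank at most $2k$, and $\|A-A_k\|_2\le2\|\Delta\|_2$ by the choice of $A_k$. Give each factor of its singular value decomposition the square roots of the singular values, and add zero columns if necessary. This yields $F\in\bR^{m_1\times2k}$ and $G\in\bR^{m_2\times2k}$ with
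\[
A-A_k=hFG^T,\qquad\|F\|_2^2=\|G\|_2^2=\frac{\|A-A_k\|_*}{h}\le\sqrt{8pdk}\,\|\Delta\|_2 .
\]
Independently for each entry $u$ of $F$ and $G$, replace $u$ by $\lfloor u\rfloor+1$ with probability $u-\lfloor u\rfloor$, and by $\lfloor u\rfloor$ otherwise. The new entry has mean $u$ and variance at most $1/4$. Call the resulting integer matrices $P$ and $R$, and write $\bE'$ for the average over the rounding. Put
\[
f_i=\bE'\sum_lP_{il}^2,\qquad g_j=\bE'\sum_lR_{jl}^2,\qquad W=\sum_if_i+\sum_jg_j=\bE'\big(\|P\|_2^2+\|R\|_2^2\big).
\]
Then $W\le\|F\|_2^2+\|G\|_2^2+dk/2$, and so
\begin{equation}\label{W}
3W\le6\sqrt{8pdk}\,\|\Delta\|_2+\frac{3dk}2\le\frac p4\|\Delta\|_2^2+290dk .
\end{equation}
We have $\Theta=\Theta(k,P,R)=\tau(\Delta+\zeta)$, where $\zeta=h(PR^T-FG^T)$ is centered. Independent variables $X,X'$ satisfy $\Var(XX')=\bE X^2\,\Var X'+(\bE X')^2\,\Var X$. Applying this to the independent products $P_{il}R_{jl}$, $l\le2k$, gives
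\begin{equation}\label{variance}
2\,\bE'\zeta_{ij}^2\le\frac{h^2}2(f_i+g_j)=\frac{f_i+g_j}{2pd}.
\end{equation}

\medskip\noindent\emph{Step 4: averaging.}
Lemma \ref{lem_clip} with $x=\Delta_{ij}$ and $y=0$, together with \eqref{variance}, shows that
\begin{equation}\label{one}
\big|p\,\bE'\|\Theta\|_2^2-p\|\Delta\|_2^2\big|\le\sum_{ij}\frac{f_i+g_j}{2d}\le\frac W2 .
\end{equation}
With $y=\varepsilon_{ij}$ instead, and summing only over the observed entries, it shows that
\begin{equation}\label{two}
\big|\bE'Q(\Theta)-Q(\Delta)\big|\le\sum_iN_i\Big(\frac{f_i}{2pd}\wedge9\Big)+\sum_jN'_j\Big(\frac{g_j}{2pd}\wedge9\Big)\le W+54d .
\end{equation}
For the last inequality, bound the $i$th row term by $f_i+9(N_i-2pd)_+$, do the same for the columns, and use \eqref{counts}. Finally, \eqref{lattice} holds for every outcome of the rounding. Averaging it and using \eqref{one}, we get
\begin{equation}\label{three}
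\big|\bE'Q(\Theta)-p\,\bE'\|\Theta\|_2^2\big|\le\frac p4\|\Delta\|_2^2+\frac{9W}8+140dk .
\end{equation}
Adding \eqref{one}, \eqref{two} and \eqref{three}, and then using \eqref{W}, we conclude that
\[
\big|Q(\Delta)-p\|\Delta\|_2^2\big|\le\frac p4\|\Delta\|_2^2+3W+194dk\le\frac p2\|\Delta\|_2^2+484dk .\qedhere
\]
\end{proof}

\end{document}
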